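# DIMENSION-FREE POLYNOMIAL APPROXIMATION AND MINIMAX FORECASTING FOR CENSORED ERGODIC DATA WITH LOG-CONCAVE FUNCTIONAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the conditional density of a right-censored response at the next curve of a stationary sequence in a Hilbert space. We first prove a Jackson theorem that is free of dimension. Under any log-concave law on a set of diameter $R$, a function that is Hölder of order $\beta\le1$ lies within $C(R/N)^\beta$, in $L^2$, of a polynomial of degree $N$. The same argument leads to a minimax theorem. Suppose that the curves have a log-concave law with covariance eigenvalues of order $j^{-\alpha}$, $\alpha>1$, and that the conditional density is Hölder, of order $b_1\le1$ in the curve. Suppose also that the response depends on the past only through the current curve, and that the censoring is i.i.d. and independent. Then the minimax mean integrated squared error, away from the end of follow-up, is of order $(\log n)^{-b_1(\alpha+1)}$. One recursive estimator attains it for all these laws, without knowing the law or the smoothness and without any mixing condition. Kernel and well-conditioned local linear smoothers do not attain it. Under a curvature condition we also obtain the minimax rate for the conditional mode.

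AMS Subject Classification: 62G07, 62G20, 62N02, 62R10; Secondary: 41A17, 52A23.

Key words and phrases: Ergodic data, functional covariate, censored data, local polynomials, log-concave measure, conditional density, conditional mode, minimax rate.

## 1. Introduction and Motivations

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary sequence, in which $X_i$ is a curve in a separable Hilbert space $\mathcal F$ and $Y_i$ is a real lifetime with conditional density $f^x$ given $X_i=x$. The lifetime is censored by a variable $C_i$, so that the data are
$$O_i=(X_i,T_i,\delta_i),\qquad T_i=\min(Y_i,C_i),\qquad \delta_i=\mathbf 1_{\{Y_i\le C_i\}}.$$
Having seen $O_1,\dots,O_n$ and a new curve $X_{n+1}$, we wish to forecast the density $f^{X_{n+1}}$ and its mode.

Ferraty and Vieu [8] asked how local polynomial fitting should be carried over to infinite dimension. Barrientos-Marin et al. [4] proposed a local linear estimator, which Rouane, Ayad, Laksaci and Rahmani [21] adapted to censored ergodic data. When $x\mapsto f^x$ is Hölder of order $b_1$, the bias bound in [21] is $h_K^{b_1}$, where $h_K$ is the radius of a ball containing many observations. This is also the bound for the kernel estimator. It leaves open whether polynomials can bring any gain under such a hypothesis, and what the best rate is when no mixing is assumed.

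At a fixed curve, small ball probabilities give minimax lower bounds (Mas [15]). For the integrated risk, Meister [16] showed that the kernel rate is optimal against least favourable design laws. A gain therefore requires more smoothness or some structure in the design. Jirak et al. [10] took the first route, and obtained polynomial rates for supersmooth regression functions.

The second route has been followed for Lipschitz regression with independent data. Adcock et al. [2] used Hermite expansions for Gaussian inputs. Adcock et al. [3] gave minimax bounds for inputs with independent scores, and Liu [14] obtained sharp rates under product laws. Bizeul and Klartag [5] studied log-concave laws on $\mathbb R^d$. Their risk bounds depend on the rate of polynomial approximation under the design law, and are optimal when that rate matches the Gaussian one.

Independence of the scores is a strong restriction for a time series. For instance, the stationary law of a linear functional autoregression with log-concave innovations is log-concave, but in general it is not a product law. The aim of this paper is to show that log-concavity alone suffices. We obtain three results for $b_1\le 1$.

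1. Under every log-concave law, polynomials of degree $N$ on a ball of radius $h_K$ reduce the $L^2$ approximation error from $h_K^{b_1}$ to $C(h_K/N)^{b_1}$, with $C$ absolute. There is no uniform analogue: a Lipschitz function on a Hilbert ball need not be a uniform limit of polynomials [18].
2. Under hypotheses (H.1)–(H.4) below, one explicit estimator is rate optimal for every log-concave law with eigenvalues of order $j^{-\alpha}$. Neither ignorance of the law, nor serial dependence, nor censoring changes the rate.
3. For these laws, a kernel-type smoother whose weights depend only on the curves can be rate optimal only if the sum of its absolute weights grows like a power of $n$.

As an illustration, take $b_1=1$ and $\alpha=2$, the eigenvalue decay of Brownian motion. The classical bias bound is then at best $(\log n)^{-1/2}$, while the minimax root mean square error is of order $(\log n)^{-3/2}$.

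We do not claim the exponent as new for Gaussian or product designs. The contribution is its validity for all log-concave designs, unknown and arbitrarily dependent in time. Our main tool, which replaces orthogonal polynomials, is a log-convexity theorem of Klartag and Putterman [13]. The results concern the mean square error at the next curve. We do not treat almost complete convergence at a fixed curve, or smoothness greater than one.

The estimator is constructed in Section 2. Section 3 gives the hypotheses and the theorems, with their application to the conditional mode. The lemmas are proved in the Appendix.

## 2. Recursive Estimator Construction

Let $\mathcal C=[y_1,y_2]$, with $y_1<y_2$, be the interval of interest, and let $L$ be an upper bound for the conditional density. Let $J$ be a continuously differentiable probability density supported on $[-1,1]$, and put
$$K(x,x')=e^{-\|x-x'\|},\qquad h=n^{-1/8},\qquad \eta=n^{-15/16},\qquad J_h(t)=h^{-1}J(t/h).$$
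These exponents are chosen to keep the proofs short. Denote by $\bar G$ the survival function of $C_i$, and by $\bar G_j$ its Kaplan–Meier estimator based on $O_1,\dots,O_j$, with $\bar G_0=1$. The censoring weights are
$$\omega_i=\frac{\delta_i}{\max(\bar G_{i-1}(T_i),h)}.$$

Write $\Pi_I$ for the projection onto a compact interval $I$. Starting from $g_0=0$, consider for $i=1,\dots,n$ the recursion
$$p_i=\Pi_I\big(g_{i-1}(X_i)\big),\qquad g_i=g_{i-1}+\eta\,U_i\,K(X_i,\cdot).\tag{1}$$
For the density at a point $y\in\mathcal C$ we take
$$I=[0,L],\qquad U_i=\omega_iJ_h(y-T_i)-p_i.\tag{2}$$
For the mode we take
$$I=\mathcal C,\qquad U_i=\omega_iJ_h'(p_i-T_i).\tag{3}$$

In both cases $p_i$ is a function $\Phi_i(O_1,\dots,O_{i-1},X_i)$ of the data. The forecast averages over the length of the past that is used:
$$\frac1n\sum_{i=1}^n\Phi_i(O_{n+2-i},\dots,O_n,X_{n+1}).\tag{4}$$
We denote it by $\widehat f_n(y)$ in case (2) and by $\widehat\Theta_n$ in case (3). It uses the curves only through their distances, and it has no bandwidth in $x$.

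Recursions such as (1) are standard in online learning [11]. The idea of keeping residuals nearly orthogonal to a reproducing kernel space appears in Vovk [22]. Averaging over the length of the past is a familiar device in the forecasting of stationary series; see [17] and its references.

## 3. Asymptotic Theory

A probability measure $\mu$ on $\mathcal F$ is *log-concave* if all its finite-dimensional projections are log-concave. Such a measure has moments of all orders. We write $\lambda_1\ge\lambda_2\ge\dots$ for the positive eigenvalues of its covariance, $e_j$ for the eigenvectors, and $P_d$ for the projection onto the span of $e_1,\dots,e_d$. The norm of $L^2(\mu)$ is $\|\cdot\|_2$. The letters $C$ and $c$, without index, denote positive constants that may change from line to line.

### 3.1. Local polynomial approximation

**Theorem 1.** *Let $\mu$ be log-concave, with support of diameter at most $R$. Let $m:\mathcal F\to\mathbb R$ satisfy $|m(x)-m(x')|\le\|x-x'\|^\beta$, where $0<\beta\le1$. For every integer $N\ge1$ there is a polynomial $P$ of degree at most $N$, in finitely many coordinates, such that*
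$$\|m-P\|_2\le C\,(R/N)^\beta,$$
*where $C$ is an absolute constant.*

A log-concave law conditioned on a ball remains log-concave. Theorem 1 therefore applies on every ball of positive probability, which gives the first result announced in Section 1.

***Proof of Theorem 1.*** Let $\gamma_s$ be the density of $\mathcal N(0,s\,\mathrm{Id})$ on $\mathbb R^d$. For a law $\mu$ on $\mathbb R^d$ and $v\in L^2(\mu)$, put
$$\|v\|_{(s)}^2=\int\frac{\big((v\mu)*\gamma_s\big)^2}{\mu*\gamma_s}\,dz=\mathbb E\Big(\mathbb E\big[v(X)\mid X+\sqrt sZ\big]^2\Big),$$
where $X\sim\mu$ and $Z$ is an independent standard normal vector. Thus $\|v\|_{(s)}$ is the size of the Gaussian kernel smooth of $v$. We need the following lemma.

**Lemma 1.** *Let $\mu$ be a probability with a log-concave density on $\mathbb R^d$, let $m$ be Lipschitz and let $v\in L^2(\mu)$. For all $s>0$ and all integers $k\ge1$,*
$$\Big|\int mv\,d\mu\Big|\le3\,\mathrm{Lip}(m)\sqrt{s/k}\,\big(\|v\|_2+e^k\|v\|_{(s)}\big)+\|m\|_2\|v\|_{(s)}.$$

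For $\rho>0$, define
$$m_\rho(x)=\inf_z\{m(z)+\rho^{\beta-1}\|x-z\|\}.$$
Since $t^\beta\le\rho^\beta+\rho^{\beta-1}t$, we have
$$\mathrm{Lip}(m_\rho)\le\rho^{\beta-1},\qquad |m-m_\rho|\le\rho^\beta.\tag{5}$$
The choice $\rho=R/N$ reduces the theorem to the case $\beta=1$.

We may suppose that $\mu$ is centred and is not a point mass, and that $m(0)=0$. Then $\|x\|\le R$ and $|m(x)|\le R$ on the support. Since $m\circ P_d\to m$ in $L^2(\mu)$, we may also suppose that $\mu$ has a density on $\mathbb R^d$. If $N<6$, take $P=0$.

Otherwise put $k=\lfloor N/6\rfloor$ and $s=R^2/k$. Let $P$ be the orthogonal projection of $m$ onto the polynomials of degree at most $N$, and let $v=m-P$. Jensen's inequality gives $\mu*\gamma_s\ge e^{-k/2}\gamma_s$. Hence
$$\|v\|_{(s)}^2\le e^{k/2}\int\frac{((v\mu)*\gamma_s)^2}{\gamma_s}\,dz=e^{k/2}\iint e^{\langle x,x'\rangle/s}v(x)v(x')\,d\mu(x)\,d\mu(x').$$
Expand the exponential. The terms of degree at most $6k$ vanish by orthogonality, and $|\langle x,x'\rangle|/s\le k$. Therefore
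$$\|v\|_{(s)}^2\le e^{k/2}\|v\|_2^2\sum_{j>6k}\frac{k^j}{j!}\le e^{(1/2+e-6)k}\|v\|_2^2\le e^{-2k}\|v\|_2^2.$$
Since $\sqrt{s/k}=R/k$, Lemma 1 yields
$$\|v\|_2^2=\int mv\,d\mu\le(6R/k+Re^{-k})\|v\|_2 .$$
Thus $\|v\|_2\le7R/k\le84R/N$. □

### 3.2. Mean square convergence

Fix $L\ge1$, $\kappa>0$, $b_1,b_2\in(0,1]$ and $\tau>y_2$. Our hypotheses are the following.

**(H.1)** The sequence $(X_i,Y_i)_{i\ge1}$ is strictly stationary. The law $P_X$ of $X_1$ satisfies $P_X\le L\mu$, where $\mu$ is log-concave and has infinitely many positive eigenvalues $\lambda_j$.

**(H.2)** Given $(X_j,Y_j)_{j<i}$ and $X_i$, the variable $Y_i$ has density $f^{X_i}$.

**(H.3)** For all $x,x'\in\mathcal F$ and $y,y'\in\mathbb R$, we have $f^x(y)\le L$ and
$$|f^x(y)-f^{x'}(y')|\le L\big(\|x-x'\|^{b_1}+|y-y'|^{b_2}\big).$$

**(H.4)** The $C_i$ are i.i.d., have a continuous law, and are independent of $(X_i,Y_i)_{i\ge1}$. Moreover $\bar G(\tau)\ge\kappa$, and $\int_\tau^\infty f^x(y)\,dy\ge\kappa$ for all $x$.

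**Remarks on the hypotheses**

Hypothesis (H.1) covers infinite-dimensional Gaussian laws, expansions with independent uniform or Laplace scores, their Gibbs modifications by convex potentials, and linear processes with log-concave innovations. It puts no condition on the law of $X_i$ given the past, and ergodicity itself is not needed. Hypothesis (H.2) is the martingale hypothesis (H.4)(iii) of [21], stated for the whole conditional law. It allows future curves to depend on past responses. Hypothesis (H.3) is the global form of (H.2)(i) in [21].

Call $(s,k)$ *admissible* if $0<s\le1$ and $k$ is a positive integer with
$$k\ge\sum_j\log(1+\lambda_j/s).$$
With the absolute constant $c_1$ of Lemma 2 below, put
$$r_n(\beta)=\inf_{(s,k)\text{ admissible}}\Big\{(s/k)^\beta+e^{-\sqrt k/2}+s^{-1}e^{c_1k}n^{-1/64}\Big\}.$$

**Theorem 2.** *Under* (H.1)–(H.4), *for $n\ge n_0$,*
$$\sup_{y\in\mathcal C}\mathbb E\big(\widehat f_n(y)-f^{X_{n+1}}(y)\big)^2\le C\big(r_n(b_1)+n^{-b_2/4}\big),$$
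*where $C$ and $n_0$ depend only on $L,\kappa,\tau,\mathcal C$ and $J$. If $\lambda_j\le Aj^{-\alpha}$ with $\alpha>1$, the right side is $O\big((\log n)^{-b_1(\alpha+1)}\big)$, uniformly over all models with the same constants.*

***Proof of Theorem 2.*** For a finite signed measure $\zeta$, put $\|\zeta\|_K^2=\iint K\,d\zeta\,d\zeta$. Let $\mathcal G_{i-1}$ be the $\sigma$-field generated by $(X_j,Y_j,C_j)_{j<i}$ and $X_i$. The proof rests on three lemmas. The first is a global, dual form of Theorem 1.

**Lemma 2.** *Let $\mu$ be as in* (H.1) *and let $(s,k)$ be admissible. Suppose that $|m|\le1$ and $|m(x)-m(x')|\le\|x-x'\|^\beta$, with $0<\beta\le1$. Then every Borel function $v$ with $|v|\le1$ satisfies*
$$\Big|\int mv\,d\mu\Big|\le6\big((s/k)^{\beta/2}+e^{-\sqrt k/4}\big)\|v\|_2+s^{-1}e^{c_1k}\|v\mu\|_K^{1/2},$$
*where $c_1$ is an absolute constant.*

**Lemma 3.** *Assume* (H.1). *Let $I\subset[-M,M]$, and let $m:\mathcal F\to I$ be Hölder of order $\beta\le1$ with constant $M$. In* (1), *let $U_i$ be $\mathcal G_i$-measurable, with $|U_i|\le Mh^{-3}$ and*
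$$\mathbb E[U_i\mid\mathcal G_{i-1}]=a_i\big(m(X_i)-p_i\big)+B_i.$$
*Suppose that $a_i$ and $B_i$ are $\mathcal G_{i-1}$-measurable, that $1/M\le a_i\le M$, and that $n^{-1}\sum_i\mathbb EB_i^2\le Mh^2$. Then*
$$\frac1n\sum_{i=1}^n\mathbb E\big(p_i-m(X_i)\big)^2\le C\,r_n(\beta),$$
*where $C$ depends only on $M$ and $L$.*

**Lemma 4.** *Under* (H.2) *and* (H.4), *the error $\Delta_j=\sup_{t\le\tau}|\bar G_j(t)-\bar G(t)|$ satisfies $\mathbb E\Delta_j^2\le C/(j+1)$, where $C$ depends only on $\kappa$.*

Take $n$ so large that $h\le\min(\kappa,\tau-y_2)$. Let $\phi$ be a bounded integrable function that vanishes beyond $\tau$; it may depend on $\mathcal G_{i-1}$. By (H.2) and (H.4),
$$\mathbb E[\omega_i\phi(T_i)\mid\mathcal G_{i-1}]=\int\phi(t)\frac{\bar G(t)}{\max(\bar G_{i-1}(t),h)}f^{X_i}(t)\,dt.$$
Since $\bar G\ge h$ on $(-\infty,\tau]$, it follows that
$$\Big|\mathbb E[\omega_i\phi(T_i)\mid\mathcal G_{i-1}]-\int\phi f^{X_i}\Big|\le\frac{L\Delta_{i-1}}h\int|\phi|.\tag{6}$$

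Put $m(x)=(J_h*f^x)(y)$. This function takes its values in $[0,L]$ and is Hölder of order $b_1$ with constant $L$. By (6), the variables (2) have the form required in Lemma 3, with $a_i=1$ and $|B_i|\le L\Delta_{i-1}/h$. The condition on $B_i$ holds because Lemma 4 gives
$$\frac1{nh^4}\sum_{i=1}^n\mathbb E\Delta_{i-1}^2\le Cn^{-1/2}\log n\le Ch^2.\tag{7}$$

By convexity and stationarity, the average (4) satisfies
$$\mathbb E\big(\widehat f_n(y)-m(X_{n+1})\big)^2\le\frac1n\sum_{i=1}^n\mathbb E\big(p_i-m(X_i)\big)^2\le Cr_n(b_1).\tag{8}$$
As $|m(x)-f^x(y)|\le Lh^{b_2}$, the first claim follows.

If $\lambda_j\le Aj^{-\alpha}$, then
$$\sum_j\log(1+\lambda_j/s)\le\int_0^\infty\log(1+At^{-\alpha}/s)\,dt=A's^{-1/\alpha},$$
where $A'$ depends only on $A$ and $\alpha$. For large $n$, the pair $k=\lfloor\log n/(128c_1)\rfloor$, $s=(A'/k)^\alpha$ is therefore admissible. It gives
$$r_n(\beta)=O\big((\log n)^{-\beta(\alpha+1)}\big),\tag{9}$$
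which completes the proof. □

#### 3.2.1. Application to conditional mode

For the mode we add a curvature condition.

**(H.5)** Each $f^x$ is twice differentiable, with $|f^{x(2)}|\le L$. There is a point $\Theta(x)\in\mathcal C$ such that $f^{x(1)}(\Theta(x))=0$ and
$$(\Theta(x)-y)\,f^{x(1)}(y)\ge\kappa\,(\Theta(x)-y)^2\qquad\text{for all }y\in\mathcal C.$$

**Theorem 3.** *Under* (H.1)–(H.5), *with $C$ and $n_0$ as in Theorem 2, we have for $n\ge n_0$*
$$\mathbb E\big(\widehat\Theta_n-\Theta(X_{n+1})\big)^2\le C\,r_n(b_1/2).$$
*If $\lambda_j\le Aj^{-\alpha}$ with $\alpha>1$, the right side is $O\big((\log n)^{-b_1(\alpha+1)/2}\big)$.*

***Proof of Theorem 3.*** Integrating (H.5) gives
$$f^x(\Theta(x))-f^x(\Theta(x'))\ge\tfrac\kappa2\big(\Theta(x)-\Theta(x')\big)^2.$$
Exchange $x$ and $x'$, add the two inequalities, and use (H.3). We obtain
$$\kappa\big(\Theta(x)-\Theta(x')\big)^2\le2L\|x-x'\|^{b_1},$$
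so that $\Theta$ is Hölder of order $b_1/2$.

By (6) and an integration by parts, the variables (3) satisfy
$$\mathbb E[U_i\mid\mathcal G_{i-1}]=f^{X_i(1)}(p_i)+B_i,\qquad |B_i|\le Lh+C\Delta_{i-1}/h^2.$$
By (H.5), $f^{X_i(1)}(p_i)=a_i(\Theta(X_i)-p_i)$ with $\kappa\le a_i\le L$. Also $|U_i|\le Ch^{-3}$. In view of (7), Lemma 3 applies with $m=\Theta$. We conclude as in (8) and (9). □

### 3.3. Optimality

Let $\mu$ be as in (H.1). Denote by $\mathcal P(\mu)$ the set of i.i.d. models with $P_X=\mu$ that satisfy (H.2)–(H.5). In this subsection $L$ is large enough and $\kappa$ is small enough, in terms of $\mathcal C$ and $\tau$ only. Put $D=\lceil\log n\rceil$ and
$$\mathcal R_n(\widetilde f)=\sup_{\mathcal P(\mu)}\ \mathbb E\int_{\mathcal C}\big(\widetilde f(y)-f^{X_{n+1}}(y)\big)^2dy.$$

**Theorem 4.** *There is $c>0$, not depending on $\mu$, such that the following hold for all large $n$.*

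(i) *Every forecast $\widetilde f$ based on $(X_i,Y_i,C_i)_{i\le n}$, $X_{n+1}$ and $\mu$ satisfies*
$$\mathcal R_n(\widetilde f)\ge c\,(\lambda_D/D)^{b_1}.$$

(ii) *Let $\widetilde f(y)=\sum_{i\le n}W_i\widetilde J_n(y-Y_i)$, where $\widetilde J_n$ is any probability density and the $W_i$ are functions of $X_1,\dots,X_{n+1}$. If $\Lambda_n\ge1$ and $\mathbb P(\sum_i|W_i|\le\Lambda_n)\ge1/2$, then*
$$\mathcal R_n(\widetilde f)\ge c\,\big(\lambda_D/\log(8\Lambda_n)\big)^{b_1}.$$

Theorems 2 and 4 give the main statistical result.

**Corollary 1.** *Let $\mu$ be any log-concave law with $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$. Over the models with $P_X=\mu$ that satisfy* (H.1)–(H.4), *the minimax mean integrated squared error on $\mathcal C$ is of order*
$$(\log n)^{-b_1(\alpha+1)}.$$
*The estimator $\widehat f_n$ attains this order. The order is the same for independent uncensored data with $\mu$ known.*

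**Remark 1.** Without censoring, the local linear estimator of [21] has the form in (ii), with
$$W_i=\frac{K_i(S_2-S_1\rho_i)}{S_0S_2-S_1^2},\qquad S_l=\sum_iK_i\rho_i^l.$$
Here $K_i\ge0$ are its kernel weights and $\rho_i$ is its locating function. The Cauchy–Schwarz inequality gives
$$\sum_i|W_i|\le\big(1-S_1^2/(S_0S_2)\big)^{-1/2}.$$
In the setting of Corollary 1, that estimator therefore misses the minimax rate whenever $1-S_1^2/(S_0S_2)\ge n^{-o(1)}$ with probability at least $1/2$. This holds for every semi-metric, locating function and bandwidth $h_K$ chosen from the curves. It also holds for kernel and nearest neighbour estimators, for which $\Lambda_n=1$.

***Proof of Theorem 4.*** We use the following construction.

**Lemma 5.** *Let $X_1,\dots,X_{n+1}$ be i.i.d. with law $\mu$, and let $\nu\ge1$. There are an event $\Omega_n$ determined by the curves, with $\mathbb P(\Omega_n)\ge1-1/n$, and a random countable partition of $\mathcal F$ with an associated function $u:\mathcal F\to[0,1]$, both independent of the curves, with the following properties. Give the cells independent symmetric signs, and let $\theta(x)$ be $u(x)$ times the sign of the cell of $x$. Then:*

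(a) $|\theta(x)-\theta(x')|\le C(\nu/\lambda_D)^{b_1/2}\|x-x'\|^{b_1}$;

(b) *given the curves, $u(X_{n+1})=1$ with probability at least $1/2$;*

(c) *given the curves, on $\Omega_n$, each $X_i$ with $i\le n$ shares the cell of $X_{n+1}$ with probability at most $e^{-\nu}$.*

*Moreover, every ball of radius $c\sqrt{D\lambda_D}$ has $\mu$-measure at most $n^{-2}$. The constants are absolute.*

The last assertion shows that the bandwidths $h_K$ of the classical theory are at least of order $(\log n)^{-(\alpha-1)/2}$ in the setting of Corollary 1.

Let $y_0$ be the midpoint of $\mathcal C$, let $\varphi$ be the $\mathcal N(y_0,1)$ density, and put $w_0=\min(1,y_2-y_1)/2$. Let $\psi$ be smooth, odd and supported on $[-1,1]$, with $\psi'(0)=1$. Put $\varepsilon=(\lambda_D/\nu)^{b_1/2}$, which is at most $w_0^2$ for large $n$. For $\sqrt\varepsilon\le w\le w_0$ define
$$f^x(y)=\varphi(y)+c_2\,\varepsilon\,\theta(x)\,\psi\big((y-y_0)/w\big).\tag{10}$$

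The perturbation has integral zero. It is bounded by $Cc_2$, together with its first two derivatives in $y$. By (a), its Hölder constant in $x$ is also at most $Cc_2$. For a small constant $c_2$, therefore, $f^x$ is a density, $|f^{x(2)}|\le1$, and $f^{x(2)}\le-1/5$ on $[y_0-w_0,y_0+w_0]$. Outside this interval $f^x=\varphi$. Hence (10), with any fixed censoring law allowed by (H.4), defines a model of $\mathcal P(\mu)$ for every realization of $\theta$.

We take $w=w_0$, write $\psi_0=\psi((\cdot-y_0)/w_0)$, and bound $\mathcal R_n$ below by the average risk over $\theta$.

(i) Take $\nu=\log(8n)$. Let $E$ be the event that $u(X_{n+1})=1$ and no other curve lies in the cell of $X_{n+1}$. By (b) and (c),
$$\mathbb P(E)\ge\tfrac12-\tfrac18-\tfrac1n\ge\tfrac14.$$
Condition on the curves, on the partition, and on all the signs except that of the cell of $X_{n+1}$. On $E$, the law of the data does not depend on the remaining sign, while $f^{X_{n+1}}$ equals $\varphi\pm c_2\varepsilon\psi_0$ with equal probabilities. The average risk is therefore at least $\frac14c_2^2\varepsilon^2\int\psi_0^2$.

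(ii) Take $\nu=\log(8\Lambda_n)$, and put $Z=\int(\widetilde f-f^{X_{n+1}})\psi_0$. Given the curves and $\theta$, the mean of $Z$ is
$$Z_0+c_2\varepsilon\Big(\varrho\sum_iW_i\theta(X_i)-\theta(X_{n+1})\Big)\int\psi_0^2 .$$
Here $Z_0$ depends only on the curves, and $\varrho=\int(\widetilde J_n*\psi_0)\psi_0\big/\int\psi_0^2$ lies in $[-1,1]$.

Given the curves, $\theta(X_{n+1})$ is centred and has second moment at least $1/2$. On $\Omega_n$, its covariance with each $\theta(X_i)$, $i\le n$, lies in $[0,e^{-\nu}]$. Hence on $\Omega_n\cap\{\sum_i|W_i|\le\Lambda_n\}$, an event of probability at least $1/4$,
$$\big|\mathbb E[Z\,\theta(X_{n+1})\mid X_1,\dots,X_{n+1}]\big|\ge\tfrac38c_2\varepsilon\int\psi_0^2.$$
Since $|\theta|\le1$, we get $\mathbb EZ^2\ge c\varepsilon^2$. As $\psi_0$ is supported in $\mathcal C$, the Cauchy–Schwarz inequality gives the claim. □

#### 3.3.1. Application to conditional mode

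**Theorem 5.** *For large $n$, every forecast $\widetilde\Theta$ based on $(X_i,Y_i,C_i)_{i\le n}$, $X_{n+1}$ and $\mu$ satisfies*
$$\sup_{\mathcal P(\mu)}\mathbb E\big(\widetilde\Theta-\Theta(X_{n+1})\big)^2\ge c\,(\lambda_D/D)^{b_1/2}.$$
*In particular, if $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, the minimax mean square error under* (H.1)–(H.5) *is of order $(\log n)^{-b_1(\alpha+1)/2}$, and $\widehat\Theta_n$ attains it.*

***Proof of Theorem 5.*** Use (10) with $\nu=\log(8n)$ and $w=\sqrt\varepsilon$. Then $f^{x(1)}(y_0)=c_2\sqrt\varepsilon\,\theta(x)$ and $|f^{x(2)}|\le1$. So $\Theta(x)-y_0$ has the sign of $\theta(x)$ and has modulus at least $c_2\sqrt\varepsilon\,|\theta(x)|$. The argument for Theorem 4(i) gives an average risk of at least $c_2^2\varepsilon/4$. The upper bound is Theorem 3. □

## 4. Appendix

We use four published results on a probability $\mu$ with a log-concave density on $\mathbb R^d$. Below $X\sim\mu$, and the constants are absolute.

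**(F.1)** (Klartag and Putterman [13].) For $v\in L^2(\mu)$ and $0\le t\le s$,
$$\|v\|_{(t)}\le\|v\|_2^{1-t/s}\,\|v\|_{(s)}^{t/s}.$$
They prove that the Rayleigh quotient of $z\mapsto\mathbb E[v(X)\mid X+\sqrt tZ=z]$, which equals $-\frac d{dt}\log\|v\|_{(t)}^2$, is non-increasing in $t$ for $v$ in the Sobolev space $H^1(\mu)$. The displayed log-convexity extends to $L^2(\mu)$ by density, since $\|v\|_{(t)}\le\|v\|_2$.

**(F.2)** (Brascamp and Lieb [6].) Under the probability proportional to $e^{-\|x-z\|^2/2t}\mu(dx)$, a Lipschitz function $m$ has variance at most $t\,\mathrm{Lip}(m)^2$.

**(F.3)** (Paouris [19]; see also [1].) If $X$ is centred and its covariance is at most the identity, then $(\mathbb E\|X\|^p)^{1/p}\le C(\mathbb E\|X\|+p)$ for all $p\ge1$.

**(F.4)** (The slicing theorem of Klartag and Lehec [12], in its functional form.) If the covariance of $X$ is the identity, then its density is bounded by $C^d$.

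### 4.1. Proof of Lemma 1

Let $(Z_t)$ be a standard Brownian motion in $\mathbb R^d$, independent of $X\sim\mu$. For $0\le i\le k$, let $\mathcal A_i$ be the $\sigma$-field generated by $\{X+Z_t:t\ge is/k\}$. These $\sigma$-fields decrease with $i$. Put
$$m_i=\mathbb E[m(X)\mid\mathcal A_i],\qquad v_i=\mathbb E[v(X)\mid\mathcal A_i].$$
By independence of the increments, these are also the conditional expectations given $X+Z_{is/k}$. Since $\mathbb E[m_{i+1}v_i]=\mathbb E[m_{i+1}v_{i+1}]$,
$$\int mv\,d\mu=\mathbb E[m_kv_k]+\sum_{i=0}^{k-1}\mathbb E[(m_i-m_{i+1})v_i].\tag{11}$$
The first term is at most $\|m\|_2\|v\|_{(s)}$ in modulus.

The law of $X$ given $X+Z_t=z$ is the one in (F.2). Hence
$$\mathbb E(m_i-m_{i+1})^2\le\mathbb E(m_0-m_{i+1})^2\le\mathrm{Lip}(m)^2\,(i+1)s/k.$$
By (F.1),
$$(\mathbb Ev_i^2)^{1/2}\le\|v\|_2^{1-i/k}\|v\|_{(s)}^{i/k}\le e^{-i}\big(\|v\|_2+e^k\|v\|_{(s)}\big).$$
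Apply the Cauchy–Schwarz inequality in (11), and note that $\sum_{i\ge0}\sqrt{i+1}\,e^{-i}\le3$. □

### 4.2. Proof of Lemma 2

*Step 1: reduction to finite dimension.* Since $K$ is translation invariant, we may centre $\mu$. Let $\mu_d$ be the law of $P_dX$, and let $v_d(P_dX)=\mathbb E[v(X)\mid P_dX]$. Then $|v_d|\le1$ and $\|v_d\|_{L^2(\mu_d)}\le\|v\|_2$. By dominated convergence,
$$\int mv_d\,d\mu_d\to\int mv\,d\mu,\qquad\|v_d\mu_d\|_K\to\|v\mu\|_K.$$
So we may assume that $\mu$ has a log-concave density on $\mathbb R^d$, with covariance $\mathrm{diag}(\lambda_j)$.

Let $\sigma\in[s,2s]$ be a number to be chosen in Step 4. Note that $\sum_j\log(1+\lambda_j/\sigma)\le k$.

*Step 2: a cutoff.* Put
$$Q=\mathrm{diag}\big((2\lambda_j+\sigma)^{-1}\big),\qquad q(x)=\tfrac12\langle Qx,x\rangle.$$
The vector $Q^{1/2}X$ has covariance at most the identity. Also $\mathbb E\|Q^{1/2}X\|^2\le k$, because $t/(1+t)\le\log(1+t)$. By (F.3) with $p=\sqrt k$ and Markov's inequality, there is an absolute constant $c_3$ such that
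$$\mu(q>c_3k)\le e^{-\sqrt k}.$$

Let $c_4=\lceil2e^{c_3}\rceil$. Let $\chi(x)$ be the probability that a binomial variable with $c_4k$ trials and success probability $e^{-q(x)/k}$ is at least $k$. Where $q\le c_3k$, this variable has mean at least $2k$, so that $1-\chi\le e^{-k/4}$ by Chernoff's bound. Expanding the binomial probabilities in powers of $e^{-q/k}$, we thus have
$$\|1-\chi\|_2\le2e^{-\sqrt k/4},\qquad \chi=\sum_{i=k}^{c_4k}\alpha_ie^{-z_iq},\qquad \sum_i|\alpha_i|\le3^{c_4k},\tag{12}$$
where $z_i=i/k\in[1,c_4]$.

Put $\tilde v=v\chi$ and $\rho=\sqrt{s/k}\le1$. The function $m_\rho$ of (5) satisfies $|m_\rho|\le1$. Write
$$mv=(m-m_\rho)v+m_\rho(1-\chi)v+m_\rho\tilde v,$$
and apply Lemma 1 to the last term, with $\sigma$ in place of $s$. We obtain
$$\Big|\int mv\,d\mu\Big|\le6\big(\rho^\beta+e^{-\sqrt k/4}\big)\|v\|_2+6e^k\|\tilde v\|_{(\sigma)}.\tag{13}$$

*Step 3: comparison with Gaussian kernels.* For a positive semidefinite matrix $S$ and a finite signed measure $\zeta$ with Fourier transform $\hat\zeta$, put
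$$[\zeta]_S^2=\iint e^{-\langle S(x-x'),x-x'\rangle/2}\,d\zeta(x)\,d\zeta(x')=\mathbb E|\hat\zeta(Z_S)|^2,\qquad Z_S\sim\mathcal N(0,S).$$
Multiplying $\zeta$ by $e^{-tq}$ convolves $\hat\zeta$ with $\mathcal N(0,tQ)$. So Jensen's inequality gives
$$[e^{-tq}\zeta]_S\le[\zeta]_{S+tQ}\qquad(t\ge0).\tag{14}$$
A comparison of the two normal densities gives
$$[\zeta]_S^2\le\det(tS^{-1})^{1/2}\,[\zeta]_{t\mathrm{Id}}^2\qquad(0<S\le t\,\mathrm{Id}).\tag{15}$$

Let $g$ be the density of $\mathcal N(0,\mathrm{diag}(\lambda_j+\sigma))$. Since $|\tilde v|\le1$, we have $|(\tilde v\mu)*\gamma_\sigma|\le\mu*\gamma_\sigma$. Therefore
$$\|\tilde v\|_{(\sigma)}^2\le\int|(\tilde v\mu)*\gamma_\sigma|\,dz\le\Big(\int\frac{((\tilde v\mu)*\gamma_\sigma)^2}{g}\,dz\Big)^{1/2}.$$
A Gaussian integration in each coordinate gives
$$\int\frac{\gamma_\sigma(z-x)\gamma_\sigma(z-x')}{g(z)}\,dz=\Gamma\,e^{q(x)+q(x')}\,e^{-\langle S_0(x-x'),x-x'\rangle/2},$$
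where
$$S_0=\tfrac12(\sigma^{-1}\mathrm{Id}+Q),\qquad\Gamma=\prod_j\frac{\lambda_j+\sigma}{\sqrt{\sigma(2\lambda_j+\sigma)}}\le e^{k/2}.$$
By (12) and (14), it follows that
$$\|\tilde v\|_{(\sigma)}^2\le e^{k/4}\,[e^q\chi v\mu]_{S_0}\le e^{k/4}\sum_i|\alpha_i|\,[v\mu]_{S_0+(z_i-1)Q}.$$

Since $Q\le\sigma^{-1}\mathrm{Id}$, we have
$$z_iQ\le S_0+(z_i-1)Q\le(z_i/\sigma)\,\mathrm{Id}.$$
With $t=z_i/\sigma$, the factor in (15) is thus at most $\prod_j(1+2\lambda_j/\sigma)^{1/2}\le e^k$. Consequently
$$\|\tilde v\|_{(\sigma)}^2\le e^k\,3^{c_4k}\max_i\,[v\mu]_{(z_i/\sigma)\mathrm{Id}}.\tag{16}$$

*Step 4: choice of $\sigma$.* The kernel $K$ is a scale mixture of Gaussian kernels, by the identity
$$e^{-r}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-tr^2/2}\,t^{-3/2}e^{-1/(2t)}\,dt\qquad(r\ge0).$$
As $\sigma$ runs over $[s,2s]$, the variable $t=z_i/\sigma$ stays in $[1/2,c_4/s]$. Hence, for each $i$,
$$\int_s^{2s}[v\mu]^2_{(z_i/\sigma)\mathrm{Id}}\,\frac{d\sigma}\sigma\le Cs^{-1/2}\|v\mu\|_K^2.$$
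Summing over $i$, we find $\sigma\in[s,2s]$ such that
$$\max_i\,[v\mu]^2_{(z_i/\sigma)\mathrm{Id}}\le Cks^{-1/2}\|v\mu\|_K^2 .$$
With this choice, (16) gives $\|\tilde v\|_{(\sigma)}\le e^{Ck}s^{-1/8}\|v\mu\|_K^{1/2}$. Substitution in (13) proves the lemma. □

### 4.3. Proof of Lemma 3

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, in which $\|K(x,\cdot)\|_{\mathcal H}=1$. Put
$$\ell=\eta n=n^{1/16},\qquad V_i=a_i\big(m(X_i)-p_i\big),\qquad R=\frac1n\sum_i\mathbb E\big(p_i-m(X_i)\big)^2.$$
Then $|V_i|\le C$ and $h=\ell^{-2}$.

Split $U_i$ into $V_i$, $B_i$ and a martingale difference. Since $h^{-3}\le\sqrt n$, this gives for every $i\le n$
$$\big(\mathbb E\|g_i\|_{\mathcal H}^2\big)^{1/2}\le C\eta\,(n+nh+\sqrt n\,h^{-3})\le C\ell.$$
Hence
$$\frac1n\sum_i\mathbb E|B_i\,g_{i-1}(X_i)|\le Ch\ell=C/\ell.$$
Next, by (1),
$$\|g_i\|_{\mathcal H}^2=\|g_{i-1}\|_{\mathcal H}^2+2\eta U_ig_{i-1}(X_i)+\eta^2U_i^2.$$
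Sum over $i$ and take expectations. As $\eta h^{-6}\le1/\ell$, we obtain
$$\frac1n\sum_i\mathbb E[V_i\,g_{i-1}(X_i)]\ge\frac{\mathbb E\|g_n\|_{\mathcal H}^2}{2\ell}-\frac C\ell.$$

Because $p_i$ is a projection onto $I$ and $m(X_i)\in I$, we have $(m(X_i)-p_i)(p_i-g_{i-1}(X_i))\ge0$. So
$$V_i\big(m(X_i)-g_{i-1}(X_i)\big)\ge\big(m(X_i)-p_i\big)^2/M.$$
Combining the last two displays,
$$\frac RM+\frac{\mathbb E\|g_n\|_{\mathcal H}^2}{2\ell}\le\frac1n\sum_i\mathbb E[V_i\,m(X_i)]+\frac C\ell.\tag{17}$$
The right side is bounded, so that $\mathbb E\|g_n\|_{\mathcal H}^2\le C\ell$.

Now define the deterministic function
$$v(x)=\frac{dP_X}{d\mu}(x)\cdot\frac1n\sum_i\mathbb E[V_i\mid X_i=x].$$
The average on the right of (17) equals $\int mv\,d\mu$. This uses only the common marginal law of the curves, which is why no mixing condition is needed. We have $|v|\le C$, and $\|v\|_2^2\le CR$ by Jensen's inequality. Moreover
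$$\|v\mu\|_K=\Big\|\frac1n\sum_i\mathbb E[V_iK(X_i,\cdot)]\Big\|_{\mathcal H}\le\frac{\mathbb E\|g_n\|_{\mathcal H}}\ell+\frac1n\sum_i\mathbb E|B_i|\le C\ell^{-1/2}.$$

Apply Lemma 2 to constant multiples of $m$ and $v$. Since $\ell^{-1/4}=n^{-1/64}$, inequality (17) becomes
$$R\le C\big((s/k)^{\beta/2}+e^{-\sqrt k/4}\big)\sqrt R+Cs^{-1}e^{c_1k}n^{-1/64}$$
for every admissible pair $(s,k)$. Solving for $R$ gives the result. □

### 4.4. Proof of Lemma 4

The case $j=0$ is trivial, so let $j\ge1$. Let $E$ be the event that at least $j\kappa^2/2$ of $T_1,\dots,T_j$ exceed $\tau$. We have $\mathbb P(T_i>\tau\mid\mathcal G_{i-1})\ge\kappa^2$. Chebyshev's inequality for a sum of martingale differences then gives $\mathbb P(E^c)\le1/(j\kappa^4)$.

Condition on $Y_1,\dots,Y_j$. The $C_i$ are then i.i.d. variables censored at fixed times. Put $R(t)=\#\{i\le j:T_i\ge t\}$. The process
$$M(t)=\#\{i\le j:T_i\le t,\ \delta_i=0\}-\int_{-\infty}^tR\,\frac{dG}{\bar G},\qquad G=1-\bar G,$$
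is a martingale with $d\langle M\rangle=R\,dG/\bar G$. On $E$, the Duhamel formula [9] gives
$$\frac{\bar G_j(t)}{\bar G(t)}-1=-\int_{-\infty}^t\frac{\bar G_j(u-)}{\bar G(u)R(u)}\,\mathbf 1_{\{R(u)\ge j\kappa^2/2\}}\,dM(u),\qquad t\le\tau.$$
The integrand is predictable. By Doob's inequality, the supremum over $t\le\tau$ of the modulus of the integral has second moment at most $8/(j\kappa^5)$. Since $\Delta_j\le1$ on $E^c$, the lemma follows. □

### 4.5. Proof of Lemma 5

We use the random ball partition of Charikar et al. [7], with signed distances to the cell boundaries as in Rao [20]. Put
$$\xi(x)=\big(\lambda_j^{-1/2}\langle x-\mathbb EX,e_j\rangle\big)_{j\le D}.$$
This map is Lipschitz with constant $\lambda_D^{-1/2}$, and $\xi(X)$ is log-concave with identity covariance.

A ball of radius $c_5\sqrt D$ in $\mathbb R^D$ has volume at most $(c_5\sqrt{2\pi e})^D$. By (F.4), there is an absolute $c_5>0$ such that $\xi(X)$ falls in any such ball with probability at most $e^{-2D}\le n^{-2}$. This proves the last assertion of the lemma. It also shows that the event
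$$\Omega_n=\big\{\|\xi(X_i)-\xi(X_{n+1})\|\ge c_5\sqrt D\ \text{ for all }i\le n\big\}$$
has probability at least $1-1/n$.

Put $r=c_5D/\sqrt{8\nu}$ and $t=r/(4D)$. Let centres arrive according to a Poisson process of unit intensity on $\mathbb R^D\times[0,\infty)$. Assign each $z\in\mathbb R^D$ to the first centre that arrives within distance $r$ of it. Almost surely this defines a partition of $\mathbb R^D$. Let $S(z)$ be the cell of $z$, and put
$$u(z)=\min\{1,\ \mathrm{dist}(z,S(z)^c)/t\}.$$
We pull the partition and the function $u$ back to $\mathcal F$ by $\xi$.

(a) Within a cell, $u$ is Lipschitz with constant $1/t$. If $z$ and $z'$ lie in different cells, then $u(z)$ and $u(z')$ are both at most $\|z-z'\|/t$. Hence
$$|\theta(x)-\theta(x')|\le2\min\Big\{1,\frac{\|x-x'\|}{t\sqrt{\lambda_D}}\Big\}\le2\Big(\frac{\|x-x'\|}{t\sqrt{\lambda_D}}\Big)^{b_1}.$$
Since $t$ is an absolute multiple of $\nu^{-1/2}$, this is (a).

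(b) If the first centre in $B(z,r+t)$ falls in $B(z,r-t)$, then $B(z,t)\subset S(z)$ and $u(z)=1$. This event has probability
$$\Big(\frac{r-t}{r+t}\Big)^D\ge1-\frac{2tD}r=\frac12.$$

(c) Let $\|z-z'\|\ge c_5\sqrt D$. If $z$ and $z'$ share a cell, the first centre in $B(z,r)$ also lies in $B(z',r)$. The intersection of these two balls is contained in a ball of squared radius $(r^2-c_5^2D/4)_+$. The probability is therefore at most
$$\Big(1-\frac{c_5^2D}{4r^2}\Big)_+^{D/2}\le\exp\Big(-\frac{c_5^2D^2}{8r^2}\Big)=e^{-\nu}.\qquad\square$$

## References

1. R. Adamczak, R. Latała, A. E. Litvak, K. Oleszkiewicz, A. Pajor and N. Tomczak-Jaegermann, A short proof of Paouris' inequality, *Canad. Math. Bull.*, **57** (2014), 3-8.

2. B. Adcock, M. Griebel and G. Maier, The sample complexity of learning Lipschitz operators with respect to Gaussian measures, arXiv:2410.23440.

3. B. Adcock, G. Maier and R. Parhi, Towards sharp minimax risk bounds for operator learning, arXiv:2512.17805.

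4. J. Barrientos-Marin, F. Ferraty and P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Statist.*, **22** (2010), 617-632.

5. P. Bizeul and B. Klartag, Entropy and learning of Lipschitz functions under log-concave measures, preprint (2025).

6. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22** (1976), 366-389.

7. M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, Approximating a finite metric by a small number of tree metrics, *Proc. 39th IEEE Symposium on Foundations of Computer Science* (1998), 379-388.

8. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis: Theory and Practice*, Springer, 2006.

9. R. D. Gill, *Censoring and Stochastic Integrals*, Mathematical Centre Tracts 124, Amsterdam, 1980.

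10. M. Jirak, A. Kneip, A. Meister and M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819.

11. J. Kivinen, A. J. Smola and R. C. Williamson, Online learning with kernels, *IEEE Trans. Signal Process.*, **52** (2004), 2165-2176.

12. B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, *Geom. Funct. Anal.*, **35** (2025).

13. B. Klartag and E. Putterman, Spectral monotonicity under Gaussian convolution, *Ann. Fac. Sci. Toulouse Math.*, **32** (2023), 939-967.

14. Y. Liu, Sharp minimax rates for learning Lipschitz operators under product measures, arXiv:2612.00555.

15. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745-1778.

16. A. Meister, Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22** (2016), 1729-1744.

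17. G. Morvai, S. Yakowitz and P. Algoet, Weakly convergent nonparametric forecasting of stationary time series, *IEEE Trans. Inform. Theory*, **43** (1997), 483-498.

18. A. S. Nemirovskii and S. M. Semenov, On polynomial approximation of functions on Hilbert space, *Math. USSR-Sb.*, **21** (1973), 255-277.

19. G. Paouris, Concentration of mass on convex bodies, *Geom. Funct. Anal.*, **16** (2006), 1021-1049.

20. S. Rao, Small distortion and volume preserving embeddings for planar and Euclidean metrics, *Proc. 15th Symposium on Computational Geometry* (1999), 300-306.

21. R. Rouane, S. Ayad, A. Laksaci and S. Rahmani, Local linear estimation for ergodic data under random censorship model in high dimensional statistics, *Bull. Inst. Math. Acad. Sin. (N.S.)*, **18** (2023), 15-39.

22. V. Vovk, Non-asymptotic calibration and resolution, *Theoret. Comput. Sci.*, **387** (2007), 77-89.
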